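# Edge Isoperimetry and Rapid Mixing on Integer Polymatroids

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\mathcal B\subseteq\{0,\dots,k\}^n$ be the set of bases of an integer polymatroid, and join two bases when they differ by moving one unit between two coordinates. We prove that at least $|S|\log(|\mathcal B|/|S|)/(4k)$ edges leave any nonempty set $S$ of bases. The inequality is tight up to an absolute constant for every $k$, and up to constants it contains the inequalities of Montenegro and Son for both grids and matroids. We also show that the down-up walk samples a uniform base in $O(n^2k^2)$ steps. For the nearest neighbor walk on the independent vectors of a polymatroid in $\{0,\dots,k\}^n$ we obtain the optimal bound $O(nk^2\log 2n)$. The proofs apply the entropy inequality for Lorentzian polynomials along a transport map.

## 1. INTRODUCTION

The Average Conductance theorem of Lovász and Kannan [17] improves mixing bounds when small sets expand faster than large ones. Montenegro and Son [18] established such expansion in two settings. On the grid $V=\{0,\dots,k\}^n$, and on other graphs that come from tilings of convex bodies, they used a geometric argument. For the grid it gives

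$$\frac{|Cut(S)|}{|S|}\ \ge\ \frac{1}{k+1}\log\frac{|V|}{|S|}\qquad\text{when } 0<|S|\le |V|/2,$$

in agreement with Bollobás and Leader [3]. On the bases of a balanced matroid they extended the induction of Feder and Mihail [11] and found the lower bound $\log_2(|V|/|S|)$. The two inequalities have the same form, although their proofs are unrelated.

Grids and matroids both belong to the class of base sets of integer polymatroids. Up to translation these are the finite M-convex sets of discrete convex analysis [19], or the sets of lattice points of integral generalized permutohedra [21]. Other examples are the in-degree sequences of the orientations of a graph, and the load vectors obtained by assigning unit jobs to eligible machines. We show that one inequality holds on the whole class.

Neither existing method reaches this class. A polymatroid may be thin in many directions, and the geometric approach to sampling lattice points [13] assumes that the polytope contains a large ball. On the matroid side, Anari, Liu, Oveis Gharan and Vinzant [1] removed the balance assumption and Cryan, Guo and Mousa [9] proved optimal entropy contraction; see [10] for recent sharp inequalities. Through the Lorentzian polynomials of Brändén and Huh [4] this theory extends to polymatroids, but it gives a base $x$ the weight $1/(x_1!\cdots x_n!)$. (For ultra-log-concave distributions see also [6].) Already for $k=2$ these weights vary by a factor exponential in $n$. We know of no earlier polynomial bound on the expansion of the unweighted exchange graph of a general polymatroid.

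We prove three results about polymatroids contained in $\{0,\dots,k\}^n$.

* **Edge-isoperimetry (Theorem 3.1).** Every nonempty set $S$ of bases satisfies $|Cut(S)|/|S|\ge \frac1{4k}\log(|\mathcal B|/|S|)$. Boxes in the grid show that this is within a factor 12 of the truth.
* **Mixing on bases (Theorem 3.6).** For the uniform distribution the down-up walk mixes in $O(n^2k^2)$ steps and the bases-exchange walk in $O(n^3k^2)$ steps. The first is the bound obtained in [18] for the grid alone. The dependence on $k$ is optimal. We do not know whether the dependence on $n$ is.
* **Mixing on independent vectors (Theorem 4.3).** The nearest neighbor walk mixes in $O(nk^2\log 2n)$ steps. So, up to a constant, no polymatroid is slower than the full grid. The case $k=1$ is due to Chen, Chen, Chen, Yin and Zhang [5].

The proof uses both geometry and matroid theory. We cancel the factorials by Gamma integrals, a device used by Barvinok [2] for contingency tables, and obtain a log-concave density on the orthant. To this density we apply the transport method for entropy inequalities [7, 15, 20]. The new step is to use the image of the transport map as the external field in the inequality of [9], which produces a bound involving only the edges of the exchange graph. In Section 4 we also keep the remainder in the transport argument, as in [8], and compare a function with its value at the end of a coordinate line, as Klartag [14] does for unconditional convex bodies.

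Section 2 states the tools we use. Section 3 treats bases and Section 4 independent vectors. Section 5 lists open problems, and the Appendix proves two one-dimensional lemmas.

## 2. PRELIMINARIES

Logarithms are natural. For vectors we write $x(A)=\sum_{j\in A}x_j$, $|x|=x([n])$, $z^x=\prod_j z_j^{x_j}$ and $x!=\prod_j x_j!$.

Let $\mathrm{rk}:2^{[n]}\to\mathbb N$ be nondecreasing and submodular with $\mathrm{rk}(\emptyset)=0$. The *independent vectors* and the *bases* of the associated integer polymatroid are

$$\mathcal I=\{x\in\mathbb N^n: x(A)\le \mathrm{rk}(A)\text{ for all }A\},\qquad \mathcal B=\{x\in\mathcal I:|x|=r\},$$

where $r=\mathrm{rk}([n])\ge1$. Put $k_j=\max_{x\in\mathcal B}x_j=\mathrm{rk}(\{j\})$ and $k=\max_j k_j$.

The *exchange graph* joins bases $x$ and $x-e_i+e_j$, $i\ne j$, and is connected. $Cut(S)$ is the set of its edges with exactly one end in $S$. For $y\in\mathbb N^n$ let

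$$N(y)=\{j: y+e_j\in\mathcal B\}.$$

The bases $y+e_j$, $j\in N(y)$, form a clique, and each edge lies in exactly one of these cliques. The symbol $\sum_{y,j}$ denotes a sum over all $y\in\mathbb N^n$ and $j\in N(y)$. When $y$ is understood, $f_j$ means $f(y+e_j)$ for any function $f$ on $\mathcal B$.

DEFINITION 2.1. *A weight $w:\mathcal B\to(0,\infty)$ is* admissible *if the polynomial $g(z)=\sum_{x\in\mathcal B}w(x)z^x/x!$ is Lorentzian.*

We need only the following facts from [4].

* The weight $w=1$ is admissible (Theorem 3.10). So is every $w$ with $\log w$ M-concave (Theorem 3.14), for instance a product of log-concave functions of single coordinates.
* Positive scaling of the variables preserves the Lorentzian property (Theorem 2.10).
* So does *polarization*, which replaces $z_j^s$ by the average of the $\binom ks$ squarefree monomials of degree $s$ in $k$ new copies of $z_j$ (Proposition 3.1).
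* A homogeneous polynomial is Lorentzian exactly when it is strongly log-concave (Theorem 2.30).

For $a,b>0$ define

$$\psi(a,b)=a\log\frac ab-a+b,\qquad \delta(a,b)=\psi(a,b)+\psi(b,a)=(a-b)\log\frac ab .$$

We use the elementary inequalities

$$0\le\psi(a,b)\le\frac{(a-b)^2}{b},\qquad \delta(a,b)\ge 4(\sqrt a-\sqrt b)^2\ge\frac{2(a-b)^2}{a+b}. \tag{1}$$

Let $\mu$ be a measure on a finite set, not necessarily normalized, and let $u>0$ have $\mu$-average $\bar u$. Its *entropy* is

$$\mathrm{Ent}_\mu(u)=\sum_x\mu(x)u(x)\log\frac{u(x)}{\bar u}=\min_{c>0}\sum_x\mu(x)\psi(u(x),c). \tag{2}$$

THEOREM 2.2 (CRYAN, GUO & MOUSA). *Let $\mu$ be a measure on the $r$-subsets of a finite set whose generating polynomial $\sum_X\mu(X)\prod_{e\in X}z_e$ is Lorentzian. For $|Y|=r-1$ let $\mu_Y$ be the restriction of $\mu$ to the sets containing $Y$. Then for all $u>0$,*

$$\mathrm{Ent}_\mu(u)\le\sum_Y\mathrm{Ent}_{\mu_Y}(u).$$

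This is Lemma 11 of [9], which says that deleting a uniformly random element contracts entropy by a factor $1-1/r$, rewritten with the chain rule for entropy.

All our Markov chains are irreducible, reversible and lazy, meaning $P(x,x)\ge1/2$. We write $\pi$ for the stationary distribution and $\pi_0=\min_x\pi(x)$. The *mixing time* $\tau$ is the number of steps needed to come within variation distance $1/4$ of $\pi$ from every start. The Dirichlet form and the *log-Sobolev constant* are

$$\mathcal E(f,h)=\frac12\sum_{x,x'}\pi(x)P(x,x')(f(x)-f(x'))(h(x)-h(x')),\qquad \rho=\inf_u\frac{\mathcal E(u,u)}{\mathrm{Ent}_\pi(u^2)} .$$

For a fixed starting state, $H(t)$ is the relative entropy with respect to $\pi$ of the chain run in continuous time at rate 1.

LEMMA 2.3. *(i) Suppose that every $f>0$ of $\pi$-mean 1 satisfies*

$$\mathrm{Ent}_\pi(f)\le a\,\mathcal E(f,\log f)+\sqrt{b\,\mathcal E(f,\log f)} .$$

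*Then $H(t)\le\eta$ for all $t\ge 2a\log_+\!\big(\log(1/\pi_0)/\eta\big)+4b/\eta$.*

*(ii) If $H(t)\le1/200$ for every starting state, then $\tau=O(t+1)$.*

**Proof** Let $f_t$ be the density at time $t$ and $I=\mathcal E(f_t,\log f_t)=-H'$. At each time either $H\le2aI$ or $H^2\le4bI$. So $1\le -H'\,(2a/H+4b/H^2)$ while $H>0$, and (i) follows by integrating from $H(0)\le\log(1/\pi_0)$. Part (ii) is Pinsker's inequality together with the standard comparison of lazy and continuous time chains [16, Theorem 20.3]. □

THEOREM 2.4 (HERMON & PERES [12, Theorem 1.2]). *Let $\lambda(S)$ be the minimum of $\mathcal E(u,u)/\sum_x\pi(x)u(x)^2$ over nonzero $u\ge0$ supported on $S$. Then*

$$\rho\ge\frac1{17}\min_{0<\pi(S)\le1/2}\frac{\lambda(S)}{\log(1/\pi(S))}.$$

## 3. TRANSPORT AND EDGE-ISOPERIMETRY ON POLYMATROID BASES

### 3.1 Edge-Isoperimetry

THEOREM 3.1 (POLYMATROID EDGE-ISOPERIMETRY). *Let $\mathcal B\subseteq\{0,\dots,k\}^n$ be the set of bases of an integer polymatroid. For every nonempty $S\subseteq\mathcal B$,*

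$$\frac{|Cut(S)|}{|S|}\ \ge\ \frac1{4k}\log\frac{|\mathcal B|}{|S|}.$$

*More generally, for every admissible $w$, every $f:\mathcal B\to(0,\infty)$ and every choice of constants $c_y>0$,*

$$\mathrm{Ent}_w(f)\ \le\ k\sum_{y,j}w_j\Big(\psi(f_j,c_y)+3|f_j-c_y|\Big). \tag{3}$$

The proof takes three lemmas, in which $w$, $f$ and the $c_y$ are fixed.

Let $\gamma_s(t)=e^{-t}t^s/s!$, a probability density on $(0,\infty)$ with mean $s+1$. We replace the lattice point $x$ by the probability density $\gamma_x(z)=\prod_j\gamma_{x_j}(z_j)$ on the open orthant. These densities play the part of the equal-volume cells in [18]. Put

$$h(z)=\sum_{x\in\mathcal B}w(x)f(x)\frac{z^x}{x!},\qquad \varphi(z)=e^{-|z|}h(z),\qquad \sigma(z)=e^{-|z|}g(z).$$

Thus $\varphi=\sum_xw(x)f(x)\gamma_x$ has total mass $F=\sum_xw(x)f(x)$, and $\sigma=\sum_xw(x)\gamma_x$ has total mass $W=\sum_xw(x)$.

The first lemma is the matroid half of the argument. When $f=1$ and $c_y=1$ it says that $\log g$ lies below its tangent planes.

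LEMMA 3.2. *For all $z,\zeta\in(0,\infty)^n$,*

$$\sum_xw(x)f(x)\log f(x)\,\gamma_x(z)+\varphi(z)\log\frac{g(\zeta)}{h(z)}\ \le\ \sum_{y,j}w_j\gamma_y(z)\Big(z_j\psi(f_j,c_y)+(\zeta_j-z_j)c_y\Big).$$

**Proof** Let $\nu(x)=w(x)\zeta^x/x!$. Take $k$ copies of each coordinate, and say that a set of copies has *type* $x$ if it contains $x_j$ copies of $j$ for each $j$. Write $(k)_x=\prod_jk!/(k-x_j)!$, so that there are $(k)_x/x!$ sets of type $x$. Give each set $X$ of type $x\in\mathcal B$ the mass

$$\mu(X)=w(x)\zeta^x/(k)_x .$$

The generating polynomial of $\mu$ is the polarization of a rescaling of $g$, so it is Lorentzian. The sets of type $x$ have total mass $\nu(x)$.

Let $Y$ have type $y$ and let $j\in N(y)$. There are $k-y_j$ ways to add a copy of $j$ to $Y$, and the resulting sets have total mass $w_j\zeta^y\zeta_j/(k)_y$. Apply Theorem 2.2 to a function $u$ of the type, bound each term on the right by (2), and sum over the $(k)_y/y!$ sets of type $y$. For any constants $a_y>0$ this gives

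$$\mathrm{Ent}_\nu(u)\le\sum_{y,j}w_j\frac{\zeta^y\zeta_j}{y!}\,\psi(u_j,a_y). \tag{4}$$

Choose $u(x)=f(x)z^x/\zeta^x$ and $a_y=c_yz^y/\zeta^y$. Then $\bar u=h(z)/g(\zeta)$, and the left side of (4) is

$$\sum_xw(x)f(x)\frac{z^x}{x!}\Big(\log f(x)+\sum_jx_j\log\frac{z_j}{\zeta_j}\Big)+h(z)\log\frac{g(\zeta)}{h(z)} .$$

Since $\psi$ is homogeneous of degree one, the right side is

$$\sum_{y,j}w_j\frac{z^y}{y!}\,\psi(z_jf_j,\zeta_jc_y)=\sum_{y,j}w_j\frac{z^y}{y!}\Big(z_j\psi(f_j,c_y)+(\zeta_j-z_j)c_y+z_jf_j\log\frac{z_j}{\zeta_j}\Big).$$

For $x=y+e_j$ we have $z_jz^y/y!=x_jz^x/x!$, so the terms containing $\log(z_j/\zeta_j)$ cancel. Multiplying by $e^{-|z|}$ gives the lemma. □

The geometric half chooses $\zeta$ as a function of $z$. Let $T$ be the *Knothe map* [15] from $\varphi/F$ to $\sigma/W$. Its coordinates $T_j=T_j(z_1,\dots,z_j)$ are defined in turn by

$$\Pr_{\varphi/F}\big[Z_j>z_j\mid Z_i=z_i,\ i<j\big]=\Pr_{\sigma/W}\big[Z_j>T_j\mid Z_i=T_i,\ i<j\big]. \tag{5}$$

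Both conditional densities are convex combinations of $\gamma_0,\dots,\gamma_{k_j}$, with coefficients that depend smoothly on the earlier coordinates. Hence $T$ is smooth on the open orthant, $\partial_jT_j>0$, and $T_j\to0$ as $z_j\to0$. Differentiating (5) in $z_j$ and multiplying over $j$ gives

$$\frac{\varphi(z)}F=\frac{\sigma(T(z))}W\prod_j\partial_jT_j(z). \tag{6}$$

Write $v_j(z)=T_j(z)-z_j$ for the displacement.

LEMMA 3.3. *We have $|v_j(z)|\le z_j+2k_j$. In particular, for $0\le s<k_j$ and any values of the other coordinates, $\int_0^\infty|v_j|\,\gamma_s(z_j)\,dz_j\le3k_j$.*

**Proof** The tail $G_s(t)=\int_t^\infty\gamma_s=\sum_{a\le s}\gamma_a(t)$ satisfies

$$e^{-t}\le G_s(t)\le2^se^{-t}\sum_{a\ge0}\frac{(t/2)^a}{a!}=2^se^{-t/2}.$$

So (5) implies $e^{-z_j}\le2^{k_j}e^{-T_j/2}$, and therefore $0<T_j\le2z_j+2k_j\log2$. The second claim holds because $\gamma_s$ has mean $s+1\le k_j$. □

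We now combine the two halves. Let $\chi(a)=a-1-\log a\ge0$.

LEMMA 3.4. *With integrals taken over $(0,\infty)^n$,*

$$\mathrm{Ent}_w(f)+\sum_j\int\varphi\,\chi(\partial_jT_j)\ \le\ \sum_{y,j}w_j\Big((y_j+1)\psi(f_j,c_y)+(c_y-f_j)\int v_j\gamma_y\Big).$$

**Proof** Take logarithms in (6) and use $\log\partial_jT_j=\partial_jv_j-\chi(\partial_jT_j)$ to get

$$\log\frac{g(T(z))}{h(z)}=\log\frac WF+\sum_j\Big(v_j-\partial_jv_j+\chi(\partial_jT_j)\Big). \tag{7}$$

On every line in direction $j$, the product $\varphi T_j$ tends to 0 at both ends: at 0 because $T_j\to0$, and at infinity by Lemma 3.3. Hence $\int\varphi\,\partial_jT_j\,dz_j=-\int T_j\,\partial_j\varphi\,dz_j$. The integrand on the left is positive, and the one on the right is bounded in absolute value by a polynomial times $e^{-|z|}$. So $\varphi\,\partial_jv_j$ is integrable on the orthant and we may integrate by parts. Since $\gamma_s'=\gamma_{s-1}-\gamma_s$, with $\gamma_{-1}=0$, we obtain

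$$\int\varphi\,(v_j-\partial_jv_j)=\int v_j\,(\varphi+\partial_j\varphi)=\sum_{y:\,j\in N(y)}w_jf_j\int v_j\gamma_y. \tag{8}$$

Put $\zeta=T(z)$ in Lemma 3.2 and integrate over $z$. By (7) and (8) the left side becomes

$$\sum_xw(x)f(x)\log f(x)+F\log\frac WF+\sum_{y,j}w_jf_j\int v_j\gamma_y+\sum_j\int\varphi\,\chi(\partial_jT_j),$$

and the first two terms add up to $\mathrm{Ent}_w(f)$. The right side becomes

$$\sum_{y,j}w_j\Big((y_j+1)\psi(f_j,c_y)+c_y\int v_j\gamma_y\Big).$$

Rearranging gives the lemma. It also shows that the nonnegative integrals involving $\chi$ are finite. □

**Proof of Theorem 3.1** If $j\in N(y)$ then $y_j+1\le k_j\le k$. So (3) follows from Lemma 3.4 by dropping the terms in $\chi$ and applying Lemma 3.3.

Now take $w=1$ and $c_y=\max_{i\in N(y)}f_i$. As $\psi(a,b)\le b-a$ for $a\le b$, inequality (3) gives

$$\mathrm{Ent}_1(f)\le4k\sum_{y,j}\Big(\max_{i\in N(y)}f_i-f_j\Big), \tag{9}$$

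where $\mathrm{Ent}_1$ refers to counting measure. By continuity (9) holds for all $f\ge0$.

For the indicator of $S$ the left side is $|S|\log(|\mathcal B|/|S|)$. The sum on the right counts the pairs $(y,j)$ for which $y+e_j\notin S$ while $y+e_i\in S$ for some $i$. Choosing one such $i$ assigns to each pair an edge of $Cut(S)$. This edge determines the pair, because $y$ is the coordinatewise minimum of its ends and $y+e_j$ is its end outside $S$. So the sum is at most $|Cut(S)|$. □

**Example 3.5 :** The vectors $(u_1,k-u_1,\dots,u_m,k-u_m)$ with $0\le u_i\le k$ are the bases of a polymatroid whose exchange graph is the grid $\{0,\dots,k\}^m$. Let $\ell=\lfloor(k+1)/2\rfloor$ and $1\le a\le m$, and let $S$ be the box $u_1,\dots,u_a<\ell$. Then $\log(|\mathcal B|/|S|)\ge a\log2$ and

$$\frac{|Cut(S)|}{|S|}=\frac a\ell\le\frac{2a}k\le\frac3k\log\frac{|\mathcal B|}{|S|}.$$

Thus for every $k$, Theorem 3.1 is tight within a factor 12, for large sets and for exponentially small ones.

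### 3.2 Rapid Mixing

We consider two chains on $\mathcal B$. Each stays in place with probability $1/2$ and otherwise acts as follows.

* The *down-up walk* picks $i\in[n]$ uniformly, and stays in place if $x_i=0$. If $x_i>0$ it sets $y=x-e_i$ and moves to $y+e_j$, choosing $j\in N(y)$ with probability proportional to $w_j$. Its stationary distribution is $w/W$.
* The *bases-exchange walk* picks $(i,j)\in[n]^2$ uniformly and moves to $x-e_i+e_j$ if this is a base. Its stationary distribution is uniform.

Theorem 3.1 bounds the conductance function of the second chain, so Average Conductance already gives a polynomial mixing time. Using (3) directly gives more.

THEOREM 3.6. *Let $\mathcal B\subseteq\{0,\dots,k\}^n$ be the set of bases of an integer polymatroid, with $|\mathcal B|\ge2$.*

*(i) For every admissible weight the down-up walk has*

$$\tau=O\big(n^2k^2+nk\log\log(e/\pi_0)\big).$$

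*For the uniform distribution, $\tau=O(n^2k^2)$.*

*(ii) The bases-exchange walk has $\tau=O(n^3k^2)$ and $\rho=\Omega(1/(n^3k^2))$.*

*All implied constants are absolute.*

**Proof** (i) Let $f>0$ have $\pi$-mean 1, and let $c_y$ be the $w$-weighted average of $f_j$ over $j\in N(y)$. Then

$$J:=\frac1W\sum_{y,j}w_j\,\delta(f_j,c_y)=\frac1W\sum_{y,j}w_j(f_j-c_y)\log f_j=2n\,\mathcal E(f,\log f).$$

A base can be written as $y+e_j$ in at most $n$ ways, so $\sum_{y,j}w_jc_y=\sum_{y,j}w_jf_j\le nW$. By (1) and Cauchy–Schwarz,

$$\frac1W\sum_{y,j}w_j|f_j-c_y|\le\sqrt J\,\Big(\frac1W\sum_{y,j}w_j\frac{f_j+c_y}2\Big)^{1/2}\le\sqrt{nJ}.$$

Since $\psi\le\delta$, inequality (3) gives $\mathrm{Ent}_\pi(f)\le kJ+3k\sqrt{nJ}$. So Lemma 2.3 applies with $a=2nk$ and $b=18n^2k^2$. In the uniform case $\log(1/\pi_0)\le n\log(k+1)\le nk$, and the first term of the bound dominates.

(ii) An edge has transition probability $1/(2n^2)$ in the bases-exchange walk, and at most $1/(4n)$ in the uniform down-up walk. So Lemma 2.3 applies with $a$ and $b$ multiplied by $n/2$, which gives the bound on $\tau$.

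For $\rho$, let $u\ge0$ be supported on $S$ with $\sum_xu(x)^2=1$. Put $L=\log(|\mathcal B|/|S|)$, and let $D$ be the sum of $(u(x)-u(x'))^2$ over all edges. Jensen's inequality gives $\mathrm{Ent}_1(u^2)\ge L$. With $m_y=\max_{i\in N(y)}u_i$, inequality (9) yields

$$L\le4k\sum_{y,j}\Big((m_y-u_j)^2+2u_j(m_y-u_j)\Big)\le4k\big(D+2\sqrt{nD}\big).$$

If $D\le n$ this implies $D\ge L^2/(144nk^2)$. If $D>n$ the same bound holds because $L\le nk$. Hence $\lambda(S)\ge L^2/(288n^3k^2)$. As $L\ge\log2$ when $\pi(S)\le1/2$, Theorem 2.4 completes the proof. □

**Example 3.7 :** Let $G$ be a graph with $n$ vertices and maximum degree $\Delta\ge1$, and let $\mathrm{rk}(A)$ count the edges meeting $A$. The bases are the in-degree sequences of the orientations of $G$. The down-up walk samples such a sequence almost uniformly in $O(n^2\Delta^2)$ steps, each sequence counting once however many orientations realize it.

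## 4. ENTROPY AND OPTIMAL MIXING ON INDEPENDENT VECTORS

Let $E$ be the set of pairs $\{x,x+e_j\}$ with both ends in $\mathcal I$. Every coordinate line that meets $\mathcal I$ does so in an interval starting at $x_j=0$, and the displacement $v_j$ vanishes at $z_j=0$. This allows us to control $v_j$ by the terms in $\chi$ that were dropped in Section 3.

### 4.1 An Entropy Inequality

THEOREM 4.1. *Let $\mathcal I\subseteq\{0,\dots,k\}^n$ be the set of independent vectors of an integer polymatroid. For every $f:\mathcal I\to(0,\infty)$,*

$$\mathrm{Ent}_1(f)\le4k^2\sum_{\{x,x'\}\in E}\delta(f(x),f(x')), \tag{10}$$

$$\mathrm{Ent}_1(f)\le k\sum_{\{x,x'\}\in E}\Big(\delta(f(x),f(x'))+3|f(x)-f(x')|\Big). \tag{11}$$

Inequality (10) is a modified log-Sobolev inequality whose constant does not depend on $n$. We reduce it to the following statement about a single line, which is proved in the Appendix.

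LEMMA 4.2. *Let $0\le\ell\le k$ and $b_0,\dots,b_\ell>0$. Let $v$ be a smooth function on $(0,\infty)$ with $v'>-1$, $v(0+)=0$ and $|v(t)|\le t+2k$. Then*

$$\sum_{s<\ell}(b_s-b_{s+1})\int v\gamma_s-\sum_{s\le\ell}b_s\int\chi(1+v')\,\gamma_s\ \le\ 12k^2\sum_{s<\ell}\big(\sqrt{b_s}-\sqrt{b_{s+1}}\big)^2 .$$

**Proof of Theorem 4.1** Let $R=nk+1$ and add a slack coordinate in the last position:

$$\widehat{\mathcal B}=\{(x,R-|x|):x\in\mathcal I\}\subseteq\mathbb N^{n+1}.$$

This is the set of bases of the polymatroid whose rank function is $\mathrm{rk}(A)$ when $n+1\notin A$ and $R$ when $n+1\in A$. Regard $f$ as a function on $\widehat{\mathcal B}$.

Since $\mathcal I$ is closed downwards, the vectors $y$ with $N(y)\ne\emptyset$ are exactly $y=(x,R-1-|x|)$ with $x\in\mathcal I$. For these,

$$N(y)=\{n+1\}\cup\{j\le n:x+e_j\in\mathcal I\}.$$

Apply Lemma 3.4 to $\widehat{\mathcal B}$ with $w=1$ and $c_y=f(x)$. Then $f_{n+1}=c_y$, so the terms with $j=n+1$ on the right vanish. We drop the nonnegative term with $j=n+1$ on the left.

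For $j\le n$ the function $v_j$ does not depend on $z_{n+1}$, so this variable integrates out. With integrals now over $(0,\infty)^n$, we are left with

$$\mathrm{Ent}_1(f)\le\sum_{j\le n}\ \sum_{x,\,x+e_j\in\mathcal I}(x_j+1)\,\psi\big(f(x+e_j),f(x)\big)+\sum_{j\le n}\Xi_j, \tag{12}$$

where

$$\Xi_j=\sum_{x,\,x+e_j\in\mathcal I}\big(f(x)-f(x+e_j)\big)\int v_j\gamma_x-\sum_{x\in\mathcal I}f(x)\int\chi(1+\partial_jv_j)\,\gamma_x .$$

The first sum in (12) is at most $k\sum_E\delta$. Lemma 3.3 involves only the range of coordinate $j$, so $|v_j|\le z_j+2k$ for $j\le n$. Dropping the terms in $\chi$ now gives (11).

To prove (10), partition $\mathcal I$ into lines $\{x^0+se_j:0\le s\le\ell\}$ in direction $j$, where $x^0_j=0$ and $\ell\le k$. On such a line

$$\gamma_{x^0+se_j}(z)=\gamma_s(z_j)\prod_{i\ne j}\gamma_{x^0_i}(z_i).$$

The product over $i\neq j$ is a probability density that does not depend on $s$. Fix the $z_i$ with $i\ne j$ and apply Lemma 4.2 to $b_s=f(x^0+se_j)$ and to $v_j$ as a function of $z_j$. Integrating against this density and summing over lines gives

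$$\sum_{j\le n}\Xi_j\le12k^2\sum_{\{x,x'\}\in E}\Big(\sqrt{f(x)}-\sqrt{f(x')}\Big)^2\le3k^2\sum_E\delta,$$

by (1). Since $k+3k^2\le4k^2$, this proves (10). □

### 4.2 Rapid Mixing

The *nearest neighbor walk* moves along each edge of $E$ at the current state with probability $p=1/(4n)$, and otherwise stays in place. Its stationary distribution is uniform on $\mathcal I$.

THEOREM 4.3. *On the independent vectors of any integer polymatroid in $\{0,\dots,k\}^n$, the nearest neighbor walk has $\tau\le C\,nk^2\log2n$, where $C$ is an absolute constant.*

**Proof** Let $f>0$ have mean 1 and put $J=|\mathcal I|^{-1}\sum_E\delta=4n\,\mathcal E(f,\log f)$. Every vertex has degree at most $2n$, so $\sum_E(f(x)+f(x'))/2\le n|\mathcal I|$. As in Theorem 3.6, inequality (11) gives

$$\mathrm{Ent}_\pi(f)\le kJ+3k\sqrt{nJ}.$$

Apply Lemma 2.3(i) with $a=4nk$, $b=36n^2k^2$ and $\eta=n$. Since $\log(1/\pi_0)\le n\log(k+1)$, we have $H(t_0)\le n$ at time

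$$t_0=8nk\log_+\log(k+1)+144nk^2=O(nk^2).$$

From then on we use (10), which says that $H\le-16nk^2H'$. It gives $H(t)\le1/200$ at $t=t_0+16nk^2\log(200n)$, and Lemma 2.3(ii) applies. □

The choice $\mathrm{rk}(A)=k|A|$ gives the full grid, whose mixing time is $\Theta(nk^2\log2n)$ by the standard estimates for product chains [16, Chapter 20]. So Theorem 4.3 has the correct order in both $n$ and $k$.

## 5. CONCLUDING REMARKS

### 5.1 Observations

Convexity alone does not give these results. The independent sets of $K_{m,m}$ are the lattice points of a convex, downward closed polytope with $k=1$. Their graph consists of two $m$-cubes sharing one vertex, so the nearest neighbor walk needs exponential time. Submodularity enters our proofs only through Lemma 3.2.

Problem 1 of [18] asks whether chains coming from tilings of convex bodies mix in time $O(p\log(1/p)/\Phi_g^2)$, where $\Phi_g$ is the geometric conductance bound. For the grid $\Phi_g$ is of order $p/k$, and this expression is of order $nk^2\log2n$. Theorem 4.3 shows that the same bound survives any system of polymatroid constraints, even though the remaining unit cubes need not tile a convex body.

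### 5.2 Problems

**Problem 1 :** On the grid of Example 3.5 the down-up walk mixes in $\Theta(nk^2\log2n)$ steps, while Theorem 3.6 gives $O(n^2k^2)$. Does the smaller bound hold for the uniform distribution on the bases of every polymatroid?

**Problem 2 :** Can the constant $1/(4k)$ in Theorem 3.1 be replaced by $e/(k+1)$? Long paths show that this would be asymptotically best possible.

**Problem 3 :** Walks with unit steps cannot avoid a polynomial dependence on $k$. Consider instead the chain that picks $i\ne j$ and moves to a uniform base on the line through $x$ in direction $e_i-e_j$. Does it mix in time polynomial in $n$ and $\log k$?

## APPENDIX

We keep the hypotheses of Lemma 4.2 and write $\Xi$ for the left side of its inequality.

LEMMA A.1. $\ \Xi\le\sum_{s<\ell}\psi(b_s,b_\ell)$.

**Proof** Recall that $G_s=\sum_{a\le s}\gamma_a$ satisfies $G_s'=-\gamma_s$. The product $vG_s$ tends to 0 at both ends of $(0,\infty)$, and $v'$ is bounded below. So $v'G_s$ is integrable and $\int v\gamma_s=\int v'G_s$. Summation by parts gives

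$$\sum_{s<\ell}(b_s-b_{s+1})G_s=\sum_{s\le\ell}(b_s-b_\ell)\gamma_s .$$

Since $\chi(1+v')=v'-\log(1+v')$, it follows that

$$\Xi=\sum_{s\le\ell}\int\gamma_s\,\big(b_s\log(1+v')-b_\ell\,v'\big).$$

The maximum of $b_s\log(1+t)-b_\ell t$ over $t>-1$ is attained at $1+t=b_s/b_\ell$ and equals $\psi(b_s,b_\ell)$. This is 0 for $s=\ell$, and each $\gamma_s$ has integral 1. □

**Proof of Lemma 4.2.** Let $M=\max_sb_s$ and $D=\sum_{s<\ell}(\sqrt{b_s}-\sqrt{b_{s+1}})^2$. By Cauchy–Schwarz,

$$\sum_{s<\ell}\big|\sqrt{b_s}-\sqrt{b_{s+1}}\big|\le\sqrt{kD}. \tag{13}$$

Suppose first that some $b_s<M/4$. Then (13) gives $\sqrt M\le2\sqrt{kD}$. Drop the terms in $\chi$, and use $\int|v|\gamma_s\le s+1+2k\le3k$ for $s<\ell$. This gives

$$\Xi\le3k\sum_{s<\ell}|b_s-b_{s+1}|\le6k\sqrt M\sqrt{kD}\le12k^2D.$$

Otherwise all the $b_s$ lie in $[M/4,M]$. By (1) and (13),

$$\psi(b_s,b_\ell)\le\big(1+\sqrt{b_s/b_\ell}\big)^2\big(\sqrt{b_s}-\sqrt{b_\ell}\big)^2\le9kD.$$

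There are at most $k$ terms in Lemma A.1, so $\Xi\le9k^2D$. □
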